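# Smooth Stochastic Nonconvex–Concave Minimax Problems with $n$ Dual Variables Have Gradient Complexity $\varepsilon^{-6+\Theta(1/n)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of [1] finds an $\varepsilon$-stationary point of a smooth nonconvex–concave problem with $O(\varepsilon^{-8})$ stochastic gradients. The best known rate is $O(\varepsilon^{-6})$, and it is optimal for zero-respecting methods when the dual dimension may grow with $1/\varepsilon$. We show that it can be beaten in every fixed dual dimension $n$. Under joint smoothness, a compact convex dual set, a finite initial gap and bounded variance, $\tilde O(\varepsilon^{-6+2/(n+1)})$ stochastic gradients suffice. The hidden factor is polynomial in $n$ and $\log(1/\varepsilon)$ and does not depend on the primal dimension. Conversely, for fixed $n\ge2$, small $\varepsilon$ and unrestricted primal dimension, every randomized method that sees only stochastic gradients needs $\Omega(\varepsilon^{-6+8/(n+3)})$ of them. The saving in the exponent is therefore of order $1/n$. Its exact constant remains open.

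---

**Algorithm 1** Look-Ahead Descent

**Require:** $x_0\in\mathbb R^m$, $y_0\in Y$, and the parameters $s,T,E,\lambda$ in (7)

1. Let $a$ estimate $\nabla_yf(x_0,y_0)$ to accuracy $\ell s$.
2. Set $G=\ell(s+Ts+D)$ and $Y_0=\{y\in Y:\langle a,y\rangle\ge\max_Y\langle a,\cdot\rangle-GD\}$.
3. **for** $t=0,\dots,T-1$ **do**
   - If $E$ divides $t$, empty the memory. This starts a new *epoch*.
   - Obtain $y_t$ by running the procedure of Lemma 0.8 on $Y_0$ with $\eta=3\ell s^2$. Answer each query $y$ by $\hat f(x_t,y)-s\|\hat g(x_t,y)\|$. Here $\hat f$ comes from Algorithm 2, and $\hat g$ estimates $\nabla_xf$ to accuracy $\ell s$.
   - Set $\hat g_t=\hat g(x_t,y_t)$. If $\|\hat g_t\|\le\varepsilon/8$, **return** $x_t$.
   - $x_{t+1}\leftarrow x_t-s\,\hat g_t/\|\hat g_t\|$.
4. **return** $x_T$

**Algorithm 2** Value Memory

**Require:** a point $q=(x,y)$, and $\bar k=\lceil\log_2E\rceil$

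1. If the memory is empty, store $q$ as the root, with level $\infty$ and $\hat f(q)=0$, and **return** $0$.
2. Find the least integer $k\ge0$ such that some stored $q'$ of level greater than $k$ satisfies $\|q-q'\|\le2^{k+1}s$.
3. Estimate $f(q)-f(q')$ to accuracy $\ell s^2/(\bar k+1)$. Add the estimate to $\hat f(q')$ to obtain $\hat f(q)$.
4. Store $q$ with level $k$ and parent $q'$, and **return** $\hat f(q)$.

---

All estimates are those of Lemma 0.6 and use fresh samples. Norms are Euclidean, and $c,C,C_0,C_1,\dots$ are positive absolute constants. We minimize $\Phi(x)=\max_{y\in Y}f(x,y)$ over $\mathbb R^m$.

**Assumption 0.1** (Objective)**.** The set $Y\subset\mathbb R^n$ is convex and compact, with diameter at most $D>0$. The gradient of $f$ is $\ell$-Lipschitz on $\mathbb R^m\times Y$, each $f(x,\cdot)$ is concave, and $\Phi(x_0)-\inf\Phi\le\Delta$.

**Assumption 0.2** (Oracle)**.** A call at $(x,y)$ returns estimates of $\nabla_xf(x,y)$ and $\nabla_yf(x,y)$, and nothing else. Given the past, each estimate is unbiased and has mean squared error at most $\sigma^2$.

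**Definition 0.3** ($\varepsilon$-Stationary Point)**.** Let $\Phi_{1/2\ell}(x)=\min_z\{\Phi(z)+\ell\|z-x\|^2\}$. We call $x$ $\varepsilon$-stationary when $\|\nabla\Phi_{1/2\ell}(x)\|\le\varepsilon$.

Because $\Phi$ is $\ell$-weakly convex, the minimizer $x^+$ is unique and $\nabla\Phi_{1/2\ell}(x)=2\ell(x-x^+)\in\partial\Phi(x^+)$; see [2]. Write

$$\kappa=\frac{\ell D}{\varepsilon},\qquad \Lambda=\log\Big(3+\kappa+\frac{\ell\Delta}{\varepsilon^2}\Big).$$

**Theorem 0.4** (Main)**.**

**(a)** *Let Assumptions 0.1 and 0.2 hold with known $\ell,D,\Delta,\sigma$. Let $n\ge1$, $\varepsilon>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-stationary point. Its number of oracle calls is at most*

$$C(n\Lambda)^C\log\frac2\delta\cdot\Big(1+\frac{\ell\Delta}{\varepsilon^2}+\kappa\Big)\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)(1+\kappa)^{2-\frac2{n+1}}.\tag{1}$$

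**(b)** *Let $n\ge2$, $\sigma\ge C\varepsilon$, $\kappa\ge Cn^2$ and $\ell\Delta/\varepsilon^2\ge C\kappa^{2/(n+3)}$. There is a primal dimension $m$ with the following property. For every randomized algorithm making at most*

$$\frac cn\cdot\frac{\ell\Delta}{\varepsilon^2}\cdot\frac{\sigma^2}{\varepsilon^2}\cdot\kappa^{2-\frac8{n+3}}\tag{2}$$

*calls, some instance satisfying both assumptions forces its output $\hat x$ to have $\|\nabla\Phi_{1/2\ell}(\hat x)\|>2\varepsilon$ with probability at least $2/3$. In this instance $Y$ is a ball and each $f(\cdot,y)$ is $C(\sqrt{\ell\Delta}+\ell D)$-Lipschitz.*

**Corollary 0.5** (Critical Dual Dimension)**.** *Fix $\ell,D,\Delta,\sigma>0$, leave $m$ unrestricted, and let $n=n(\varepsilon)$ as $\varepsilon\to0$. The optimal number of calls for success probability $2/3$ is at least $\varepsilon^{-6}/\log^{O(1)}(1/\varepsilon)$ if and only if*

$$n=\Omega\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big).$$

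**Discussion.** The table shows the dependence on $\varepsilon$.

| Result | Calls | Dual dimension |
|---|---|---|
| SGDA [3], ALSO [1] | $O(\varepsilon^{-8})$ | any |
| SAPD+ [4], SPDE [5] | $O(\varepsilon^{-6})$ | any |
| Zero-respecting lower bounds [6, 7] | $\Omega(\varepsilon^{-6})$ | polynomial in $1/\varepsilon$ |
| Theorem 0.4(a) | $\tilde O(\varepsilon^{-6+2/(n+1)})$ | fixed $n\ge1$ |
| Theorem 0.4(b), all randomized methods | $\Omega(\varepsilon^{-6+8/(n+3)})$ | fixed $n\ge2$ |

To our knowledge, no exponent below $6$ has been published for general concave $f(x,\cdot)$ under this oracle and criterion. Part (a) gives $5$, $16/3$ and $11/2$ for $n=1,2,3$. Part (b) shows that logarithmic dual dimension already forces $\varepsilon^{-6}$, up to a logarithm. Unlike ours, the oracles in [6, 7] also return function values.

Part (a) covers the problem class of [1]. A KL diameter of at most $D^2$ gives a Euclidean diameter of at most $\sqrt2D$, by Pinsker's inequality. If $f(\cdot,y)$ is $L$-Lipschitz, as [1] assumes, then $\Phi(x_0)-\inf\Phi$ exceeds the Moreau gap used there by at most $L^2/4\ell$. In that case also $\|\nabla\Phi_{1/2\ell}\|\le L$. Accuracy $\varepsilon/2$ and $\delta=\varepsilon/(2L+2\varepsilon)$ then give $\mathbb E\|\nabla\Phi_{1/2\ell}(\hat x)\|\le\varepsilon$.

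The improvement uses a new method and says nothing further about ALSO itself. We count only oracle calls, and the polynomial factor in (1) is large.

The saving has a simple source. Each of about $\varepsilon^{-2}$ steps needs dual values to accuracy about $\varepsilon^2$. Measuring a value difference across distance $r$ costs about $r^2\varepsilon^{-4}$ samples. All queries lie in the product of a curve and $Y$, a set of dimension $n+1$. Most of them are therefore close to a point that has already been measured.

Several ingredients come from earlier work:

- Cutting planes on a small block are used for convex–concave problems in [8, 9].
- Ou and Wang [10] recover values from noisy gradients along a dyadic tree, for Polyak–Łojasiewicz minimization. Our insertion rule is a variant of the cover tree [11].
- Convex optimization from inexact values is classical [12, 13, 14]. We prove a version of it because our errors depend on the query history. The confidence boosting in Lemma 0.6 is also from [12].
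- Chains with hidden directions and Bernoulli noise come from [15, 16].

We first prove four lemmas for part (a), then three for part (b).

**Lemma 0.6** (Estimates)**.** *Let $\alpha>0$ and $\delta'\in(0,1)$. Each of the following can be estimated to accuracy $\alpha$, with conditional failure probability at most $\delta'$:*

1. *a partial gradient at a given point, using $O\big((1+\sigma^2/\alpha^2)\log(2/\delta')\big)$ calls;*
2. *a difference $f(q)-f(q')$ with $\|q-q'\|\le r$, using $O\big((1+\ell r^2/\alpha+\sigma^2r^2/\alpha^2)\log(2/\delta')\big)$ calls.*

*Proof.* For the first item, average the samples. For the second, sample the joint gradient at the $M$ points $q'+\frac iM(q-q')$, $1\le i\le M$, and average its inner products with $q-q'$. The quadrature error is at most $\ell r^2/M$, and the variance is at most $2\sigma^2r^2/M$.

By Chebyshev's inequality, the stated budgets without the logarithm give error at most $\alpha/3$ with conditional probability at least $3/4$. Repeat $O(\log(2/\delta'))$ times. By the Azuma–Hoeffding inequality, more than half of the repetitions are this accurate, with probability at least $1-\delta'$.

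Return a repetition lying within $2\alpha/3$ of more than half of the repetitions, or an arbitrary one if none does. On the event above, such a repetition exists and lies within $2\alpha/3$ of an accurate one. □

**Lemma 0.7** (Cost of the Memory)**.** *Suppose that $D\le Es$ and that each step makes at most $Q\ge1$ queries to Algorithm 2. During one epoch, Algorithm 2 uses at most*

$$C\,Q\,E^{3-\frac2{n+1}}(\bar k+1)^3\Big(1+\frac{\sigma^2}{\ell^2s^2}\Big)\log\frac2{\delta'}\tag{3}$$

*calls. If its estimates are accurate, every stored $q$ satisfies $|\hat f(q)-f(q)+f(\mathrm{root})|\le\ell s^2$.*

*Proof.* Every query of the epoch is within $Es+D\le2Es$ of the root, so all finite levels are at most $\bar k$. Levels increase strictly toward the root. Hence each path to the root has at most $\bar k+1$ edges, which gives the error bound.

Let $n_k$ be the number of points of level $k$. Clearly $n_k\le QE$. For $k\ge1$, minimality in step 2 shows that these points are more than $2^ks$ apart.

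Split the epoch into at most $1+2E/2^k$ blocks of at most $2^{k-1}$ consecutive steps. Within a block, primal parts differ by at most $2^{k-1}s$. The dual parts of its level-$k$ points are therefore more than $2^{k-1}s$ apart. By comparing volumes, a block has at most $(1+4E/2^k)^n$ such points. Since $2^k<2E$, we get $n_k\le(6E/2^k)^{n+1}$.

A weighted geometric mean of the two bounds on $n_k$ yields

$$4^kn_k\le4^k(QE)^{1-\frac2{n+1}}(6E/2^k)^2\le36\,QE^{3-\frac2{n+1}}.$$

The final bound also holds for $k=0$. By Lemma 0.6, a point of level $k$ costs $O\big(4^k(\bar k+1)^2(1+\sigma^2/\ell^2s^2)\log(2/\delta')\big)$ calls. Summing over $k$ gives (3). □

**Lemma 0.8** (Maximization from Inexact Values)**.** *Let $d$ be continuous and concave on a compact convex set $P_0\subset\mathbb R^n$. Assume $\max d-\min d\le e^\lambda\eta$, where $\lambda\ge1$ and $\eta>0$. Suppose a query at $y$ returns $\hat d(y)$, equal to $d(y)$ plus a fixed unknown constant plus an arbitrary error of size at most $\eta$. A deterministic procedure with at most $C_1n^5\lambda^5$ queries returns a queried point $\hat y$ with*

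$$d(\hat y)\ge\max d-C_1n^6\lambda^5\eta.$$

*Proof.* A singleton is trivial. Otherwise, pass to the affine hull, so that $P_0$ has interior. We use two facts about a convex body in $\mathbb R^n$ whose uniform distribution has mean zero and identity covariance:

- It contains the unit ball and lies in the ball of radius $n+1\le2n$ [17].
- A halfspace containing a point of norm $t$ contains at least a fraction $1/e-t$ of its volume [18].

Set $N=1000(n\lambda)^{3/2}$, $\rho=1/(16\sqrt\lambda)$ and $\tau=\rho/N$. Starting from $P=P_0$, perform at most $\lceil10n\lambda\rceil$ rounds. In each round choose affine coordinates that put $P$ in the position above, and query each point at most once. Define $\phi=d(0)-d$ and $\hat\phi=\hat d(0)-\hat d$. Then $\phi$ is convex, $\phi(0)=0$, and $|\hat\phi-\phi|\le2\eta$.

*Termination test.* If $\hat\phi(\pm\tau e_i)\le4N^2\eta$ for all $i$ and both signs, stop. In this case any $\xi\in\partial\phi(0)$ has $|\xi_i|\le6N^2\eta/\tau$. Hence

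$$\max_Pd-d(0)\le2n\|\xi\|\le Cn^6\lambda^5\eta.\tag{4}$$

*Walk.* Otherwise, start at a point $z=\pm\tau e_i$ that violates the test, and put

$$H(z)=\hat\phi(z)e^{-\|z\|^2/\rho^2}.$$

Move to a neighbor $z\pm\tau e_i$ as long as one of them increases $H$ by a factor greater than $e^{1/N^2}$.

Along the walk, $H\ge3N^2\eta$ and $\hat\phi\le3e^\lambda\eta$. Inductively, $\|z\|\le\rho\sqrt\lambda=1/16$, so all queried neighbors lie in $P$. There are at most $N^2\lambda$ moves.

*Cut.* At the final point put $b=\hat\phi(z)\ge3N^2\eta$ and $t=2\tau z/\rho^2$. Then $|t_i|\le2\sqrt\lambda/N$. The stopping rule, together with $e^u\le1+u+u^2$ for $|u|\le1$, gives

$$\hat\phi(z\pm\tau e_i)\le b\,e^{\pm t_i+2/N^2}\le b\,(1\pm t_i+11\lambda/N^2).$$

Let $\xi\in\partial\phi(z)$. From $\pm\tau\xi_i\le\phi(z\pm\tau e_i)-\phi(z)$ we obtain

$$\|\tau\xi-bt\|\le13\sqrt n\,\lambda b/N^2.$$

Convexity also gives $\langle\xi,z\rangle\ge\phi(z)\ge b/2$, so $\|\tau\xi\|\ge b/(2N\sqrt\lambda)$. Consequently,

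$$\Big\|\frac{\xi}{\|\xi\|}-\frac z{\|z\|}\Big\|\le\frac{2\|\tau\xi-bt\|}{\|\tau\xi\|}\le\frac{52\sqrt n\,\lambda^{3/2}}N\le\frac1{16n}.$$

If $y\in P$ and $\phi(y)\le0$, then $\langle\xi,y-z\rangle\le0$. It follows that $\langle z/\|z\|,y\rangle\le\|z\|+2n/(16n)<1/4$.

Delete from $P$ all points with $\langle z/\|z\|,y\rangle>1/4$. They are all worse than the centroid, and they make up at least $1/e-1/4>1/10$ of the volume.

*Output.* Let $y^*$ maximize $d$. The set $y^*+e^{-\lambda}(P_0-y^*)$ consists of $\eta$-optimal points and has relative volume $e^{-n\lambda}>0.9^{10n\lambda}$. If one of its points is deleted, that round's centroid is $\eta$-optimal. Otherwise the termination test is passed while $y^*\in P$, and (4) applies.

Return the centroid with the largest observed value, which loses at most a further $2\eta$. The number of queries is $O(n\lambda\cdot nN^2\lambda)=O(n^5\lambda^5)$. □

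The function maximized in Algorithm 1 is the look-ahead value

$$d_x(y)=\min_{\|e\|\le s}h_x(e,y),\qquad h_x(e,y)=f(x+e,y)+\tfrac\ell2\|e\|^2.$$

It is concave in $y$. Since $h_x$ is convex–concave, the minimax theorem gives

$$\Psi(x):=\max_Yd_x=\min_{\|e\|\le s}\big\{\Phi(x+e)+\tfrac\ell2\|e\|^2\big\}\in[\inf\Phi,\ \Phi(x)].$$

For $\|e\|\le s$, smoothness implies

$$0\le h_x(e,y)-f(x,y)-\langle\nabla_xf(x,y),e\rangle\le\ell s^2.\tag{5}$$

Minimizing over $e$ gives

$$0\le d_x(y)-f(x,y)+s\|\nabla_xf(x,y)\|\le\ell s^2.\tag{6}$$

**Lemma 0.9** (Descent)**.** *Let $\ell s\le\varepsilon/1000$, $\omega=3\varepsilon s/1000$ and $T=\lfloor20\Delta/(\varepsilon s)\rfloor+2$. Put $g_t=\nabla_xf(x_t,y_t)$. Suppose every executed step has $d_{x_t}(y_t)\ge\Psi(x_t)-\omega$ and $\|\hat g_t-g_t\|\le\ell s$. Then Algorithm 1 stops inside its loop, at an $\varepsilon$-stationary point.*

*Proof.* Let $e_t^*$ attain the minimum in the formula for $\Psi(x_t)$.

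Suppose the algorithm stops at step $t$, and put $r=\|x_t^+-x_t\|$. Then

$$f(x_t,y_t)-\|g_t\|r+\tfrac\ell2r^2\le\Phi(x_t^+)+\ell r^2\le\Psi(x_t)+\ell s^2\le f(x_t,y_t)+\omega+\ell s^2.$$

The middle inequality compares $x_t^+$ with $x_t+e_t^*$. Solving for $r$ and using $\|g_t\|\le0.126\,\varepsilon$ gives

$$2\ell r\le4\|g_t\|+\sqrt{8\ell(\omega+\ell s^2)}\le\varepsilon.$$

Suppose instead that it continues, and put $\hat e=x_{t+1}-x_t$. We have

$$h_{x_t}(e_t^*,y_t)\le\Psi(x_t)\le h_{x_t}(\hat e,y_t)+\omega.$$

By (5) and the gradient accuracy, $\langle\hat g_t,e_t^*-\hat e\rangle\le\omega+3\ell s^2\le0.006\,\varepsilon s$. Since $\|e_t^*\|\le s=\|\hat e\|$,

$$\|e_t^*-\hat e\|^2\le2\langle\hat e,\hat e-e_t^*\rangle=\frac{2s}{\|\hat g_t\|}\langle\hat g_t,e_t^*-\hat e\rangle\le\frac{s^2}4.$$

Thus $x_{t+1}$ is within $s/2$ of $x_t+e_t^*$, where $\Phi\le\Psi(x_t)$. Smoothness gives

$$f(x_{t+1},y_{t+1})\le\Psi(x_t)+\tfrac s2\|g_{t+1}\|+\tfrac18\ell s^2.$$

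If step $t+1$ also continues, then $\|g_{t+1}\|\ge0.124\,\varepsilon$. By (6),

$$\Psi(x_{t+1})\le\Psi(x_t)-\tfrac s2\|g_{t+1}\|+2\ell s^2+\omega\le\Psi(x_t)-\frac{\varepsilon s}{20}.$$

If all $T$ steps continued, $\Psi$ would fall by at least $(T-1)\varepsilon s/20>\Delta$, which is impossible. □

We turn to the lower bound, whose auxiliary notation is independent of that above. The algorithm must discover keys $b_1,\dots,b_N$ in order. Every $K$-th key is visible only when a primal block $w$ is near a hidden point $a_i$. That point can be found by search, or from a weak signal in the dual. A clock variable $u$ lets the same dual region be reused for new hidden points.

**Definition 0.10** (Hard Instance)**.** Fix $n\ge2$, an even $M\ge2$, and integers $I,k\ge1$. Put

$$R=3M^2,\qquad K=10R,\qquad N=IK,\qquad\rho=\sqrt n\,KM,\qquad\mathcal B=B(0,\rho)\subset\mathbb R^n.$$

Let $S(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. It satisfies $\min\{S,1-S\}\le S'\le3/2$. Define

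$$\beta(t)=S(2-|t|),\qquad\tau(t)=(1-|t|)_+,$$

$$H_r(z)=\int_0^{(\|z\|-r)_+}\min\{t,1\}\,dt,\qquad\zeta(r)=-\int_r^\infty\min\{t,1,(3R-t)_+\}\,dt.$$

The grid $K\{0,\dots,M-1\}^n$ has a Hamiltonian cycle, since it contains a spanning $M\times M^{n-1}$ grid and $M$ is even. Let $(c_i)_{i\in\mathbb Z}$ run periodically through this cycle, with $c_0=0$. For $u\in[iK,(i+1)K]$ set

$$c(u)=c_i+(c_{i+1}-c_i)\,S\Big(\frac{u-iK}{K-1}\Big).$$

Then $\|c'\|\le2$, the derivative $c'$ is $1$-Lipschitz, and $c=c_i$ on $[iK-1,iK]$.

Draw $a_i$ uniformly from $B(c_i,R)$ for $1\le i\le I$. Draw $b_j$ uniformly from the unit sphere of $\mathbb R^k$ for $1\le j\le N$. All draws are independent.

The primal variable is $X=(u,w,v_1,\dots,v_N)\in\mathbb R\times\mathbb R^n\times(\mathbb R^k)^N$. For $1\le j\le N$ put

$$r_j=\|v_j-b_j\|,\qquad\theta_j=S(2-4r_j),\qquad\xi_j=S(1-r_j/4).$$

Set $\theta_j=1$ for $j\le0$, $\theta_j=0$ for $j>N$, and $\xi_0=1$. Let $\chi_j=S(3-\|w-a_i\|)$ if $j=iK$, and $\chi_j=1$ otherwise. For $y\in\mathcal B$, define $F=U+V+W+P$ by

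$$U=5\int_0^u\Big(1-2\sum_{j\in\mathbb Z}\theta_j\tau(t-j)\Big)dt+H_R(w-c(u))+\sum_{j=1}^N\big[H_1(v_j)-\theta_j(1+\xi_{j-1})\big],$$

$$V=-\frac1{10}\sum_{j=1}^N\beta(u-j)\,\theta_{j-1}\chi_j\xi_j,\qquad W=\tfrac12\operatorname{dist}(w,\mathcal B)^2-\tfrac12\|y-w\|^2,$$

$$P=\frac14\sum_{i=1}^I\beta\Big(\frac{4(u-iK)}{KM^n}\Big)\,\zeta(\|y-a_i\|).$$

Write $\bar\Phi(X)=\max_{y\in\mathcal B}F(X,y)$. The $i$-th summand of $P$ and its gradient vanish outside

$$\mathcal C_i=\{(u,y):|u-iK|<KM^n/2,\ \|y-c_i\|<4R\}.$$

These sets are not random. They are pairwise disjoint, because distinct centers are at least $10R$ apart and a center recurs only after $M^n$ indices.

**Lemma 0.11** (Regularity)**.** *There is an absolute constant $C_0\ge1$ such that:*

1. *$\nabla F$ is $C_0$-Lipschitz, and $F$ is strongly concave in $y$;*
2. *$\bar\Phi(0)-\inf\bar\Phi\le C_0N$ and $\|\nabla_XF\|\le C_0(\sqrt N+\rho)$;*
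3. *$\|\nabla V\|\le C_0$, $\|\nabla_yP\|\le1/4$ and $|\partial_uP|\le M^{-n}$.*

*Proof.* The functions $\theta_j,\xi_j,\chi_j,\beta$ and $\int_0^u\tau(t-j)\,dt$ are bounded and have bounded Lipschitz gradients, with absolute constants. The functions $H_r$ are convex, with $1$-Lipschitz gradients of norm at most $1$.

Each $v_j$ occurs in a bounded number of summands. Near any point, only a bounded number of summands vary with $(u,w)$, and only a bounded number of summands of $V$ are nonzero. Hence $\nabla(U+V)$ is $C$-Lipschitz with norm at most $C\sqrt N$, and $\|\nabla V\|\le C$.

The function $\zeta(\|\cdot\|)$ takes values in $[-3R,0]$ and has a $1$-Lipschitz gradient of norm at most $1$. Disjointness of the $\mathcal C_i$ then gives the smoothness of $P$ and the bounds on it in item 3. It also shows that $\nabla_yP$ is $\frac14$-Lipschitz in $y$.

The term $W$ is smooth and $1$-strongly concave in $y$, with $\nabla_wW=y-\Pi_{\mathcal B}w$. This completes item 1 and the bound on $\nabla_XF$.

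Finally, $\max_y(W+P)\in[-R,0]$. We have $U+V\le0$ at the origin and $U+V\ge-CN$ everywhere. Since $R\le N$, the gap bound follows. □

**Lemma 0.12** (Stationarity Requires the Last Key)**.** *If $\|\nabla\bar\Phi(X)\|\le\gamma:=1/200$, then $r_N<1/2$.*

*Proof.* By Danskin's theorem, $\nabla\bar\Phi(X)=\nabla_XF(X,y^*)$, where $y^*$ is the unique maximizer.

*Step 1: the keys.* For $v_j\ne b_j$, differentiate $F$ in the direction $(v_j-b_j)/r_j$. Every term contributes a nonnegative amount. Indeed, $H_1$ is convex and minimal at $b_j$, while $\theta_j$ and $\xi_j$ are nonincreasing in $r_j$ and have nonpositive coefficients. Each contribution is therefore at most $\gamma$.

If $\|v_j\|\ge2$, then $H_1$ contributes at least $(\|v_j\|-1)/(\|v_j\|+1)\ge1/3$. Hence $r_j\le3$.

The term $-\theta_j$ contributes at least $\min\{\theta_j,1-\theta_j\}$. So every index is either *on*, with $\theta_j\ge1-\gamma$, or *off*, with $\theta_j\le\gamma$.

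An off index $j\le N$ has $r_j\in[1/4,3]$, and on this interval $-d\xi_j/dr_j\ge1/12$. The term $-\theta_{j+1}\xi_j$ then forces $j+1$ to be off as well.

If $N$ is on, then $r_N<1/2$ and we are done. Otherwise let $j\in\{1,\dots,N\}$ be the first off index. All later indices are off.

*Step 2: the clock.* The functions $\tau(u-j')$, $j'\in\mathbb Z$, sum to $1$. Thus the $u$-derivative of the integral term in $U$ is at most $-5(1-2\gamma)$ if $u\le j-1$. It is at least $5(1-2\gamma)$ if $u\ge j$.

The contributions of $H_R$, $V$ and $P$ to $\partial_uF$ have sizes at most $2$, $0.6$ and $1$. Therefore $j-1<u<j$, and $\beta(u-j)=1$.

*Step 3: the hidden point.* We claim that $\chi_j=1$. Only the case $j=iK$ needs proof. Then $c(u)=c_i$, and

$$\nabla_w\bar\Phi=\nabla H_R(w-c_i)+(y^*-\Pi_{\mathcal B}w)+\nabla_wV.$$

Only the $j$-th summand of $V$ varies with $w$ here, so $\|\nabla_wV\|\le0.15$. Optimality gives $y^*=\Pi_{\mathcal B}(w+\nabla_yP(u,y^*))$, so the middle term has norm at most $1/4$.

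It follows that $\|\nabla H_R(w-c_i)\|<1$, that is, $\|w-c_i\|<R+1$. Since $B(c_i,K)\subset\mathcal B$, both projections are inactive and $y^*-w=\nabla_yP(u,y^*)$.

Suppose $\|w-a_i\|>2$. Then $1\le\|y^*-a_i\|\le3R-1$, and the factor $\beta$ in the $i$-th summand of $P$ equals $1$. Hence $y^*-w=e/4$, where $e$ is the unit vector along $y^*-a_i$. In particular, $w-a_i$ is a positive multiple of $e$.

The point $a_i$ minimizes the convex function $H_R(\cdot-c_i)$, so $\langle\nabla H_R(w-c_i),e\rangle\ge0$. This gives $\langle\nabla_w\bar\Phi,e\rangle\ge0.25-0.15>\gamma$, a contradiction. So $\|w-a_i\|\le2$ and $\chi_j=1$.

*Step 4: conclusion.* The $j$-th summand of $V$ now contributes at least $(1-\gamma)/120>\gamma$ to the derivative in Step 1. This contradiction shows that $N$ is on. □

**Lemma 0.13** (Slow Disclosure)**.** *Consider the oracle*

$$\nabla(U+W)+\frac Zp\nabla V+\frac{Z'}{p'}\nabla P,$$

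*where $Z\sim\mathrm{Bernoulli}(p)$ and $Z'\sim\mathrm{Bernoulli}(p')$ are independent and fresh at each call. For any algorithm with at most $B$ calls, the probability that its output has $r_N\le3/5$ is at most*

$$(B+1)Ne^{-k/4}+\frac{B\,(p'+4pM^{-2n})}I.$$

*The probability includes the draw of the $a_i$ and $b_j$.*

*Proof.* Fix the algorithm's random seed. We define an auxiliary game with a counter $J$, initially $0$. At each call the game reveals $Z$ and $Z'$ and makes the following disclosures.

- If $Z'=1$ and $(u,y)\in\mathcal C_i$, it discloses $a_i$.
- If $Z=1$, $J<N$ and $K$ does not divide $J+1$, it discloses $b_{J+1}$.
- If $Z=1$, $J<N$ and $J+1=iK$, it *tests* whether $\|w-a_i\|<3$ and reveals the result. On success it discloses $a_i$ and $b_{J+1}$.

It then answers by the oracle formula, with $\theta_j$ replaced by $0$ for all $j>J$. Finally, it increases $J$ by one if $b_{J+1}$ was disclosed.

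This answer depends only on disclosed data. The modified $U$ involves only $b_1,\dots,b_J$. The modified $V$ has only the summands $j\le J+1$, and after a failed test the last of them has zero gradient. The gradient of $P$ involves only the $a_i$ with $(u,y)\in\mathcal C_i$.

In the game, an undisclosed $b_j$ is therefore uniform given the history. For a fixed $v$, the event $\|v-b_j\|\le3/5$ requires $v\ne0$ and $\langle v/\|v\|,b_j\rangle\ge4/5$. The spherical cap bound $e^{-kt^2/2}$ at height $t=4/5$ shows that its probability is at most $e^{-k/4}$.

Hence, outside an event of probability $(B+1)Ne^{-k/4}$, neither a query nor the output has $r_j\le3/5$ for a key that is still undisclosed. Outside that event the real run and the game coincide, and an output with $r_N\le3/5$ requires $J=N$. This in turn requires that all $I$ points $a_i$ be disclosed.

Put $q=(3/R)^n=M^{-2n}$. The expected number of tests is at most $pB$. We count first disclosures of the $a_i$ in three groups.

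1. Disclosures through $Z'$ number at most $p'B$ in expectation.
2. Given the history, an undisclosed $a_i$ is uniform on $B(c_i,R)$ minus its previously tested balls. After at most $1/(2q)$ failures, the next test succeeds with probability at most $2q$. Such successes number at most $2qpB$ in expectation.
3. Points that receive more than $1/(2q)$ tests number at most $2qpB$ in expectation.

Markov's inequality now bounds the probability of $I$ disclosures by $B(p'+4pq)/I$. □

**Proof of Theorem 0.4.**

*Part (a).* Choose

$$\Gamma=C_2n^7\Lambda^5,\quad s=\frac{\varepsilon}{1000\,\Gamma\ell},\quad T=\Big\lfloor\frac{20\Delta}{\varepsilon s}\Big\rfloor+2,\quad E=\Big\lceil\frac Ds\Big\rceil,\quad\lambda=\log\big((T+E+1)E\big).\tag{7}$$

Since $1\le\lambda\le C(\Lambda+\log\Gamma)$, a large enough $C_2$ ensures $\Gamma\ge\max\{1,C_1n^6\lambda^5\}$.

Let $Q=\lceil C_1n^5\lambda^5\rceil$ and $\delta'=\delta/(2TQ+1)$. If the procedure of Lemma 0.8 ever asks for more than $Q$ queries, or for a point outside $Y_0$, abort and return $x_0$. There are then at most $2TQ+1$ estimates, and all are accurate with probability at least $1-\delta$. We work on that event.

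For $\|x-x_0\|\le Ts$ and $y\in Y$, we have $\|\nabla_yf(x,y)-a\|\le G$. So $d_{x_t}-\langle a,\cdot\rangle$ is $G$-Lipschitz, being a minimum of such functions. Every point outside $Y_0$ is therefore worse than a maximizer of $\langle a,\cdot\rangle$, and $\max_{Y_0}d_{x_t}=\Psi(x_t)$. The oscillation of $d_{x_t}$ on $Y_0$ is at most $2GD\le3\ell s^2e^\lambda$.

By (6) and Lemma 0.7, each answer in step $t$ is within $\eta=3\ell s^2$ of $d_{x_t}(y)-f(\mathrm{root})$. Lemma 0.8 applies, so no abort occurs and

$$d_{x_t}(y_t)\ge\Psi(x_t)-3\Gamma\ell s^2=\Psi(x_t)-\frac{3\varepsilon s}{1000}.$$

By Lemma 0.9, the output is $\varepsilon$-stationary.

There are at most $1+T/E$ epochs. Adding the gradient estimates to (3), the total number of calls is at most

$$C(T+E)\,Q\,E^{2-\frac2{n+1}}(\bar k+1)^3\Big(1+\frac{\sigma^2}{\ell^2s^2}\Big)\log\frac2{\delta'}.$$

Substituting (7) gives (1).

*Part (b).* Let $M$ be the least even integer with $M\ge\kappa^{1/(n+3)}$, so that $M\le2\kappa^{1/(n+3)}$. Put

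$$\mu=\kappa^{-\frac n{n+3}},\quad\alpha=\frac{400C_0\varepsilon}\ell,\quad\nu=400\,\varepsilon\alpha,\quad h=\frac D{2\rho},\quad I=\Big\lfloor\frac\Delta{C_0\nu K}\Big\rfloor.$$

Define $f(x,y)=\nu F(x/\alpha,y/h)$, with $Y=B(0,D/2)$ and $x_0=0$.

We have $M^{-n}\le\mu\le\kappa^{-2/5}$ and $\alpha/h\le C\sqrt nM^3/\kappa\le C\sqrt n\,\mu$. The hypotheses therefore give

$$\alpha\le h,\qquad n\mu^2\le1,\qquad I\ge\max\Big\{1,\ c\,\frac{\ell\Delta}{\varepsilon^2}\kappa^{-\frac2{n+3}}\Big\}.$$

By Lemma 0.11, $f$ is concave in $y$, its gradient has Lipschitz constant at most $C_0\nu/\alpha^2=\ell$, and its initial gap is at most $C_0\nu N\le\Delta$. Moreover,

$$\|\nabla_xf\|\le C\varepsilon(\sqrt N+\rho)\le C(\sqrt{\ell\Delta}+\ell D).$$

Rescale the oracle of Lemma 0.13 in the same way. It is unbiased. The rescaled gradient of $V$ has norm at most $C\varepsilon$, and that of $P$ has norm at most

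$$\frac{\nu}{4h}+\frac{\nu M^{-n}}\alpha\le C\varepsilon\sqrt n\,\mu.$$

Take $p=C_3\varepsilon^2/\sigma^2$ and $p'=n\mu^2p$. For large $C_3$ the variance is at most $\sigma^2$, and the hypothesis on $\sigma$ gives $p'\le p\le1$.

Suppose $\|\nabla\Phi_{1/2\ell}(\hat x)\|\le2\varepsilon$. Then $\|\nabla\bar\Phi(\hat x^+/\alpha)\|\le1/200$ and $\|\hat x-\hat x^+\|/\alpha\le1/400$. By Lemma 0.12, the point $\hat x/\alpha$ has $r_N\le3/5$.

Let $B=\lfloor I/(30n\mu^2p)\rfloor$, and choose $k$ so that $(B+1)Ne^{-k/4}\le1/6$. This fixes $m=1+n+Nk$. Since $p'+4pM^{-2n}\le5n\mu^2p$, Lemma 0.13 bounds the success probability of any algorithm with at most $B$ calls by $1/3$. This is an average over the $a_i$ and $b_j$, so the bound holds for some fixed choice of them. Finally,

$$\frac I{30n\mu^2p}\ge\frac cn\,\frac{\ell\Delta\sigma^2}{\varepsilon^4}\,\kappa^{\frac{2n-2}{n+3}},$$

which is (2). □

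**Proof of Corollary 0.5.** The optimal number of calls is nondecreasing in $n$, because $Y$ can be padded with zero coordinates.

If $n\ge c\log(1/\varepsilon)/\log\log(1/\varepsilon)$, apply part (b) in dimension $n'=\min\{n,\lceil\log\kappa\rceil\}$. Its hypotheses hold for small $\varepsilon$, and $n'\kappa^{8/(n'+3)}\le\log^{O(1)}(1/\varepsilon)$.

Otherwise $n=o(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ along some sequence $\varepsilon\to0$. Along it, $(n\Lambda)^C$ is polylogarithmic, while $\kappa^{2/(n+1)}$ eventually exceeds every fixed power of $\log(1/\varepsilon)$. Part (a) then rules out the stated lower bound. □
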